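\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{{\bf What can an experiment reveal about AI acting alone?}\\
A short proof of the sharp bounds on differences in classification risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on AI-assisted decisions seldom have an arm in which the AI
decides by itself. Ben-Michael, Greiner, Huang, Imai, Jiang, and Shin showed
that one can still place sharp bounds on the difference in classification
risk between the AI and a human, assisted or not. We give a short,
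self-contained proof of their theorem. An identity for the loss leaves one
unknown, a set inclusion bounds it, and a single uniform random variable
attains every value between the bounds. As in the original proof, sharpness
here makes no use of outcomes recorded after a positive decision. We show by
example that it can fail once those outcomes are used. Closing the unit
interval of our construction into a circle settles this case as well: it
gives the exact identified set, which is of Balke--Pearl form, and a
necessary and sufficient condition for the original bounds to remain sharp.
\end{abstract}

\section{Introduction}

Judges, physicians, and loan officers increasingly receive advice from
algorithms while keeping the last word. An experiment can randomize whether
the advice is shown, but it can rarely hand the decision to the algorithm.
The data are also selectively labeled. In a bail hearing, for example, we
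learn how an arrestee behaves when released without cash bail only if the
judge orders such a release.

\citet{benmichael} showed that much can be learned despite these obstacles.
The difference in classification risk between a human with and without AI
advice is point-identified (their Theorem~1). The difference between the AI
alone and either human system has explicit sharp bounds (their Theorem~3).
We take the latter as their main theorem, since their evaluation of AI-alone
decisions rests on it.\footnote{Theorem numbers and comments on proofs refer
to the arXiv version of October 2024. We do not revisit the results on
estimation and policy learning.}

In this paper, we give a simpler proof of that theorem and obtain the point
identification result along the way. The idea is to place the cases on the
unit interval. In each arm, the released cases with a bad outcome go at the
left end, and the released cases with a good outcome go at the right end. Any
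threshold between the two groups then defines a baseline outcome that agrees
with both arms. The whole argument appears in Appendix~\ref{app:main}, and it
relies on no earlier result.

The word ``sharp'' needs care. We prove sharpness in the sense that the
original proof establishes, under the same assumptions. A stronger reading
would also let the analyst exploit outcomes observed under cash bail. Under
that reading the bounds are still valid, but the claim that they are always
sharp is false. Section~\ref{sec:full} gives a counterexample and proves the
stronger claim for exactly those distributions for which it holds.

\subsection{Related literature}

Three lines of work bear on our argument. The first concerns bounds on a
partly observed outcome. Our bounds on the conditional mean of the baseline
outcome are the instrumental variable bounds of \citet{robins} and
\citet{manski}. \citet{rambachan} use such bounds to evaluate predictive
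algorithms, and \citet{guerdan} exploit the cancellation of unidentified
terms when two policies are compared. \citet{chen} prove sharpness for
selectively labeled multiclass outcomes, drawing on \citet{kedagni}. Neither
the bounds nor the idea of cancellation is ours.

The second concerns independence between an instrument and both potential
outcomes jointly. \citet{balke} found the sharp bounds in that model by
linear programming, and the gap between their bounds and those of Robins and
Manski is well known \citep{swanson,kitagawa}. \citet{finkelstein} derive
the inequalities from logical relations among counterfactual events, as we
do. \citet{richardson} give an elementary proof of attainment for any finite
number of arms, and \citet{song} treat categorical variables. The proof of
Richardson and Robins writes eight cell probabilities in terms of one free
parameter, makes sixteen comparisons, glues the arms together, and carries
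out a second elimination. Our argument in Section~\ref{sec:full} also has one
free parameter, a rotation, but by cyclic symmetry only one of the comparisons
is nontrivial. It covers only what is needed here, namely two arms and one
potential outcome mean.

The third concerns couplings. Generating several variables from one uniform
variable is the classical quantile coupling, and its rotated version is
familiar from optimal transport on the circle \citep{delon}. Our contribution
is to order the observed cells so that these couplings solve the
identification problem.

The closest argument is the original one. \citet{benmichael} introduce the
unknowns $\Pr(Y(0)=1,D=1,A=a)$, write the missing conditional probabilities
as ratios involving them, and solve the resulting inequalities (their
Lemma~S1). They transfer the answer to four arm-specific unknowns (Lemma~S2),
expand the three risks separately, and substitute into each difference. Our
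proof has no auxiliary lemmas, no ratios, and no inequalities to solve. It
handles both comparisons and arbitrary covariates at once, and it writes down
the model that attains the bounds.

\section{The Evaluation Problem}

We first recall the setting of \citet{benmichael}, using bail decisions as
the running example. We then make the meaning of sharpness precise.

\subsection{Design and assumptions}

A case has covariates $X$ and an AI recommendation $A\in\{0,1\}$. The
indicator $Z\in\{0,1\}$ records whether the judge sees the recommendation.
In arm $z$ the judge would decide $D(z)\in\{0,1\}$, where $0$ means release
and $1$ means cash bail. Decision $d$ would lead to the outcome
$Y(d)\in\{0,1\}$, where $1$ means misconduct. A \emph{model} is a joint
distribution of all these variables.

\begin{assumption}[Single-blinded and unconfounded assignment]\label{as:design}
The following conditions hold.
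\begin{enumerate}[label=(\alph*)]
\item The observed decision is $D=D(Z)$ and the observed outcome is $Y=Y(D)$.
\item $Z\indep (A,D(0),D(1),Y(0),Y(1))\mid X$.
\item $\eta\le\Pr(Z=1\mid X)\le1-\eta$ for some $\eta>0$.
\end{enumerate}
\end{assumption}

Let $S=(X,A)$. Given $S$, the assignment $Z$ is independent of the potential
decisions and outcomes, and it takes both values with positive probability.
The observed cell probabilities therefore satisfy
\begin{equation}\label{eq:cells}
q^z_{yd}(S)\ :=\ \Pr(Y=y,D=d\mid Z=z,S)\ =\ \Pr(Y(d)=y,D(z)=d\mid S).
\end{equation}
Because $Z\indep A\mid X$, we also have
\begin{equation}\label{eq:factor}
\Pr(Y=y,D=d,A=a\mid Z=z,X)\ =\ \Pr(A=a\mid X)\,q^z_{yd}(X,a).
\end{equation}
We usually drop the argument $S$. Statements about conditional probabilities
hold almost surely.

\subsection{Classification risk}

A decision $D^\ast$ is scored as a prediction of the baseline outcome $Y(0)$.
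A false negative costs $1$ and a false positive costs $\ell\ge0$, so the risk is
\[
R(D^\ast)\ =\ \Pr(Y(0)=1,D^\ast=0)+\ell\Pr(Y(0)=0,D^\ast=1).
\]
The human-alone, human-with-AI, and AI-alone systems correspond to
$D^\ast=D(0)$, $D(1)$, and $A$. Taking expectations in the identity
$y(1-d)+\ell(1-y)d=(1+\ell)y(1-d)+\ell d-\ell y$ gives
\begin{equation}\label{eq:risk}
R(D^\ast)\ =\ (1+\ell)\Pr(Y(0)=1,D^\ast=0)+\ell\Pr(D^\ast=1)-\ell\Pr(Y(0)=1).
\end{equation}
The last term is the same for every system and cancels from every comparison.

\subsection{Discussion}

A bound is sharp if it is attained by a model that obeys the assumptions and
reproduces the distribution of the data. We distinguish the \emph{labeled
data} $(X,A,Z,D,(1-D)Y)$ from the \emph{full data} $(X,A,Z,D,Y)$. Given the
distribution of $(S,Z)$, the former is described by $q^z_{00}$ and
$q^z_{10}$, and the latter by all four cells in each arm.

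The risks do not involve $Y(1)$, and the bounds of \citet{benmichael} depend
only on the labeled data. Their sharpness proof builds a distribution of
$(Y(0),D,Z,A)$ and checks no condition on $Y(1)$. There are two ways to state
what this achieves. One may match only the labeled data, or one may match the
full data and leave $Y(1)$ unrestricted. Theorem~\ref{thm:main} proves both.
Theorem~\ref{thm:full} treats the remaining case, in which the full data and
all of Assumption~\ref{as:design} are imposed together.

\section{Identification}

We now state the two identification results of \citet{benmichael} and explain
why they hold. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Comparing the two human systems}

For $D^\ast=D(z)$, the first two terms of Equation~\eqref{eq:risk} are
observed in arm $z$. Nothing unknown is left after subtraction.

\begin{theorem}[Point identification; Theorem~1 of \citealp{benmichael}]\label{thm:point}
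Under Assumption~\ref{as:design},
\[
R(D(1))-R(D(0))\ =\ \E[w_1(X)-w_0(X)],
\]
where $w_z(X)=\Pr(Y=1,D=0\mid Z=z,X)-\ell\Pr(Y=0,D=0\mid Z=z,X)$.
\end{theorem}

\subsection{Comparing the AI with either human system}

Let $\Delta_z=R(A)-R(D(z))$. This time Equation~\eqref{eq:risk} leaves one
unknown, the probability that the AI commits a false negative. We collect the
observable terms in
\begin{align*}
c_z(X)\ =\ &\ell\,\{\Pr(D=0,A=1\mid Z=z,X)-\Pr(D=1,A=0\mid Z=z,X)\}\\
&-(1+\ell)\Pr(Y=1,D=0\mid Z=z,X).
\end{align*}
To see which values the unknown can take, fix $S$ and lay out the cases of
arm $z$ as follows:
\[
\underbrace{\big[\,0,\ q^z_{10}\big)}_{\text{released, }Y=1}\qquad
\underbrace{\big[\,q^z_{10},\ 1-q^z_{00}\big)}_{\text{cash bail}}\qquad
\underbrace{\big[\,1-q^z_{00},\ 1\big)}_{\text{released, }Y=0}.
\]
Declare that $Y(0)=1$ exactly to the left of a threshold. No label is
contradicted as long as the threshold separates the two outer pieces in both
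arms. Sliding it across that range traces out the bounds below.

\begin{theorem}[Sharp bounds; Theorem~3 of \citealp{benmichael}]\label{thm:main}
Under Assumption~\ref{as:design},
\[
\E[L_z(X)]\ \le\ \Delta_z\ \le\ \E[U_z(X)]\qquad\text{for } z=0,1,
\]
where
\begin{align*}
L_z(X)&=c_z(X)+(1+\ell)\max_{z'}\Pr(Y=1,D=0,A=0\mid Z=z',X),\\
U_z(X)&=c_z(X)+(1+\ell)\Big\{\Pr(A=0\mid X)-\max_{z'}\Pr(Y=0,D=0,A=0\mid Z=z',X)\Big\}.
\end{align*}
The bounds are sharp. For every $\lambda\in[0,1]$, the values
$\Delta_z=(1-\lambda)\E[L_z(X)]+\lambda\E[U_z(X)]$ are attained,
simultaneously for $z=0,1$,
\begin{enumerate}[label=(\roman*)]
\item by a model that reproduces the labeled data and satisfies
Assumption~\ref{as:design}, and
\item by a model that reproduces the full data and satisfies
Assumption~\ref{as:design} with $Y(1)$ omitted from condition~(b).
\end{enumerate}
\end{theorem}

The proof is unchanged for any finite number of arms. It also identifies the
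set of all possible functions $\mu(S)=\Pr(Y(0)=1\mid S)$, and so applies to
other AI systems. A rule that imposes cash bail with probability $f(S)$,
independently of $Y(0)$ given $S$, has risk
$\E[\ell f+\{1-(1+\ell)f\}\mu]$. Its sharp bounds follow by moving the
threshold to one end of its range or the other according to the sign of
$1-(1+\ell)f$. This recovers Theorems~S1 and~S2 of \citet{benmichael}.

\section{Outcomes under the Positive Decision}\label{sec:full}

An arrestee who is assigned cash bail may pay it and later offend, so $Y$ can
vary among cases with $D=1$. We now ask what these outcomes add under
Assumption~\ref{as:design}. The proof of Theorem~\ref{thm:main} does not
depend on this section.

\subsection{The full data can tighten the bounds}

Let $X$ be constant, let $A=0$, and let $Z$ and $B$ be independent fair
coins. Set
\[
D(0)=B,\qquad D(1)=1-B,\qquad Y(0)=1,\qquad Y(1)=1-B.
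\]
Assumption~\ref{as:design} holds. In each arm, half of the cases are released
and have $Y=1$, while the other half receive cash bail and have $Y=Z$.
Theorem~\ref{thm:main} gives the interval $[-\ell/2,\,1/2]$.

Now take any model that satisfies Assumption~\ref{as:design} and has the same
full data. By Equation~\eqref{eq:cells}, $D(0)=1$ forces $Y(1)=0$, and
$D(1)=1$ forces $Y(1)=1$. Hence every case is released in at least one arm.
All released cases have $Y(0)=1$, so $Y(0)=1$ almost surely and
$\Delta_z=1/2$. The identified set is a single point, and the lower bound is
not attained.

\subsection{Sharp bounds from the full data}

In the example, the outcomes under cash bail reveal that the two arms release
different people. In general, given $S$, the share of cases that would be
released in both arms is at most
\[
\kappa\ =\ 1-\max_z q^z_{01}-\max_z q^z_{11}.
\]
Our interval construction makes the two arms share a mass $\min_z q^z_{y0}$
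of released cases with outcome $y$. Any excess of this mass over $\kappa$ is
infeasible, and this excess turns out to be the entire correction.

\begin{theorem}[Identified set from the full data]\label{thm:full}
Suppose that Assumption~\ref{as:design} holds, and let
$\delta_y=\max\{0,\ \min_z q^z_{y0}-\kappa\}$ for $y=0,1$. Over all models
that satisfy Assumption~\ref{as:design} and reproduce the full data,
$\Delta_z$ takes exactly the values in
\[
\Big[\ \E[L_z(X)]+(1+\ell)\,\E[(1-A)\delta_1],\quad
\E[U_z(X)]-(1+\ell)\,\E[(1-A)\delta_0]\ \Big].
\]
In particular, both bounds of Theorem~\ref{thm:main} remain sharp if and only
if $\delta_0=\delta_1=0$ almost surely on $\{A=0\}$.
\end{theorem}

This interval is what the bounds of \citet{balke} give when applied within
each stratum of $S$. We prove it directly, by placing the four cells of each
arm around a circle and rotating one arm against the other.

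The correction vanishes in natural cases. If one arm $z^\ast$ maximizes both
$q^z_{01}$ and $q^z_{11}$, then $\kappa=q^{z^\ast}_{00}+q^{z^\ast}_{10}$ and
so $\delta_0=\delta_1=0$. By Equation~\eqref{eq:cells}, this happens if
$Y(1)$ is constant. It also happens on $\{A=0\}$ if $D(1)\le D(0)$ there,
that is, if seeing a recommendation to release never turns a release into
cash bail.

\section{Concluding Remarks}

We have shown that the sharp bounds of \citet{benmichael} follow from one
identity, one inclusion, and one uniform random variable. The same
construction on a circle determines when outcomes under the positive decision
carry further information. Since the original bounds are always valid,
conclusions drawn from them are unaffected by this refinement. Whether the
correction terms are appreciable in data from actual bail hearings is an
empirical question that we have not examined.

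\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\LARGE\bf Supplementary Appendix}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:point}}

By Equations~\eqref{eq:cells} and~\eqref{eq:risk},
$R(D(z))=\E[q^z_{10}-\ell q^z_{00}]+\ell\Pr(Y(0)=0)$. The expectation equals
$\E[w_z(X)]$ by Equation~\eqref{eq:factor}, and the last term does not depend
on $z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Validity.}
Let $\mu=\Pr(Y(0)=1\mid S)$. Subtracting Equation~\eqref{eq:risk} for $D(z)$
from the same equation for $A$, and using $A-D(z)=A(1-D(z))-(1-A)D(z)$, we get
\begin{equation}\label{eq:delta}
\Delta_z\ =\ \E[c_z(X)]+(1+\ell)\,\E[(1-A)\mu].
\end{equation}
The event $\{Y(0)=y\}$ contains $\{Y(0)=y,D(z')=0\}$ for each $z'$, so
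Equation~\eqref{eq:cells} gives
\begin{equation}\label{eq:mu}
\max_{z'}q^{z'}_{10}\ \le\ \mu\ \le\ 1-\max_{z'}q^{z'}_{00}.
\end{equation}
By Equation~\eqref{eq:factor}, replacing $\mu$ in~\eqref{eq:delta} by the two
ends of~\eqref{eq:mu} yields $\E[L_z(X)]$ and $\E[U_z(X)]$.

\paragraph{Sharpness.}
Let $t=t(S)$ be any measurable function between the two ends
of~\eqref{eq:mu}. Keep $(X,A,Z)$, draw an independent $V$ uniform on $[0,1)$,
and define a new model by
\[
Y(0)=\ind\{V<t\},\qquad
D(z)=\ind\{q^z_{10}\le V<1-q^z_{00}\},\qquad Y(1)=0.
\]
Assumption~\ref{as:design} holds because $Z\indep(A,V)\mid X$. Since
$q^z_{10}\le t\le1-q^z_{00}$,
\[
\{Y(0)=1,D(z)=0\}=\{V<q^z_{10}\},\qquad
\{Y(0)=0,D(z)=0\}=\{V\ge1-q^z_{00}\}.
\]
Given $S$, these events have probabilities $q^z_{10}$ and $q^z_{00}$. The new
model thus reproduces the labeled data, hence also $c_z$, and it has $\mu=t$.
Taking $t$ to be $1-\lambda$ times the left end of~\eqref{eq:mu} plus
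$\lambda$ times the right end proves~(i), by Equation~\eqref{eq:delta}.

For~(ii), change only $Y(1)$. Given $(S,Z,V)$, let it equal $1$ with the
observed probability $\Pr(Y=1\mid D=1,Z,S)$, chosen arbitrarily where this is
undefined. The full data are then reproduced, and no risk changes. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

All probabilities below are conditional on $S$. Put
\[
h_y\ =\ \max\{q^0_{y0},\ q^1_{y0},\ q^0_{y0}+q^1_{y0}-\kappa\}
\ =\ \max_z q^z_{y0}+\delta_y .
\]
We show that $h_1\le\mu\le1-h_0$, and that each end is attained by a model
built from $S$ and an independent uniform variable. Choosing between the two
models with an independent coin then attains every convex combination of the
ends, and Equation~\eqref{eq:delta} gives the theorem.

\paragraph{Validity.}
For any $z$ and $z'$, the three events $\{Y(1)=0,D(z)=1\}$,
$\{Y(1)=1,D(z')=1\}$, and $\{D(0)=D(1)=0\}$ are disjoint. The last therefore
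has probability at most $\kappa$. The two events $\{Y(0)=y,D(z)=0\}$,
$z=0,1$, thus overlap with probability at most $\kappa$, and their union has
probability at least $h_y$. This union lies in $\{Y(0)=y\}$, so
$h_1\le\mu\le1-h_0$.

\paragraph{Construction.}
It suffices to attain $\mu=h_1$, because exchanging the two outcome values
swaps $h_0$ and $h_1$. Number the cells $(y,d)=(1,0),(0,1),(0,0),(1,1)$ as
$k=0,1,2,3$ modulo $4$. Two cells \emph{conflict} if they assign different
outcomes to the same decision. This happens exactly when their numbers differ
by $2$.

Let $a_k$ and $b_k$ be the probabilities of cell $k$ in arms $0$ and $1$.
Define cut points for all integers $k$ by $\alpha_0=\beta_0=0$,
$\alpha_{k+1}=\alpha_k+a_k$, and $\beta_{k+1}=\beta_k+b_k$. Partition the
circle $\mathbb{R}/\mathbb{Z}$ once for each arm, into the arcs
\[
I_k=[\alpha_k,\alpha_{k+1})\quad\text{and}\quad
J_k=[\beta_k+r,\beta_{k+1}+r),\qquad k=0,1,2,3 .
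\]
Call the rotation $r\in\mathbb{R}$ \emph{admissible} if
$\alpha_{k-1}\le\beta_k+r\le\alpha_{k+1}$ for all $k$. In that case
$J_k\subseteq I_{k-1}\cup I_k\cup I_{k+1}$, so the arcs of conflicting cells
do not meet.

By periodicity, an admissible $r$ exists provided that
$\alpha_{k-1}-\alpha_{j+1}\le\beta_k-\beta_j$ whenever $j\le k\le j+3$. For
$k\le j+2$, the left side is nonpositive and the right side is nonnegative.
For $k=j+3$, the condition reads $a_{j+1}+b_{j+3}\le1$. This is the
instrumental inequality of \citet{pearl}. It holds by
Equation~\eqref{eq:cells}, since conflicting cells describe disjoint events
in the model that generated the data. Written out, the admissible rotations
are those with
\begin{equation}\label{eq:rot}
\begin{aligned}
r\ &\ge\ \max\{-a_3,\ -b_0,\ a_0-b_0-b_1,\ a_0+a_1+b_3-1\},\\
r\ &\le\ \min\{b_3,\ a_0,\ a_0-b_0+a_1,\ 1-b_0-b_1-a_3\}.
\end{aligned}
\end{equation}

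Choose the admissible $r$ closest to zero, which is a measurable function of
$S$. Keep $(X,A,Z)$ and draw an independent $V$ uniform on the circle. If $V$
lies in the arc of arm $z$ for cell $(y,d)$, set $D(z)=d$ and $Y(d)=y$. The
two arms never give conflicting instructions. Set any potential outcome that
is still unassigned to $0$. This model satisfies Assumption~\ref{as:design}
because $Z\indep(A,V)\mid X$, and it reproduces the full data because every
arc has the required length.

\paragraph{Attainment.}
In this model, $\mu$ is the length of $I_0\cup J_0$, the image of
$[0,a_0)\cup[r,r+b_0)$ on the circle. There are three cases.
\begin{itemize}
\item If $r=0$, then $\mu=\max\{a_0,b_0\}$.
\item If $r>0$, then $\mu\le\max\{a_0,b_0+r\}$, and $r$ equals one of the
last two lower limits in~\eqref{eq:rot}. Hence $b_0+r$ equals $a_0-b_1$ or
$a_0+b_0-(1-a_1-b_3)$.
\item If $r<0$, then $\mu\le\max\{b_0,a_0-r\}$, and $r$ equals one of the
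last two upper limits in~\eqref{eq:rot}. Hence $a_0-r$ equals $b_0-a_1$ or
$a_0+b_0-(1-b_1-a_3)$.
\end{itemize}
Both $1-a_1-b_3$ and $1-b_1-a_3$ are at least $\kappa$. In every case,
therefore, $\mu\le\max\{a_0,b_0,a_0+b_0-\kappa\}=h_1$. The validity step
applies to the new model and gives the reverse inequality. \qed

\end{document}
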